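\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[letterpaper,textwidth=6.5in,textheight=8.95in,centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Grid}{\mathcal{G}}
\newcommand{\Step}{\mathcal{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}

\title[Error Bounds for Boundary-Stopped Cubature Schemes]
{A Short Proof of Error Bounds for Boundary-Stopped Cubature Schemes
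by Comparison of Two Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the error bounds of Xu and Yue for a
boundary-stopped positive cubature scheme for degenerate parabolic
Hamilton--Jacobi--Bellman equations on bounded domains. We keep their
hypotheses: data that are Lipschitz in the parabolic distance, a
compatible \(C^{2,\gamma}\) boundary lifting, a \(C^{2,\gamma}\) strict
barrier common to all controls, a fixed symmetric degree-two cubature,
and their mesh conditions. When \(\Delta t\) and \(h^2/\Delta t\) are
small, we obtain
\[
\|u-u_h\|_\infty\le C(\Delta t^{1/4}+h\Delta t^{-1/2}).
\]
This contains both of their one-sided bounds and improves one of them.
The choice \(\Delta t\asymp h^{4/3}\) gives \(O(h^{1/3})\), where their
best rate is \(O(h^{1/7})\). The proof compares the numerical solutions
on two meshes by means of an explicit Lipschitz envelope. It uses no
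auxiliary equation and no switching system, and from the theory of the
equation it quotes only uniqueness.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The value function of a controlled diffusion stopped on leaving a domain
solves a Dirichlet problem for a Hamilton--Jacobi--Bellman (HJB)
equation. If the diffusion degenerates, the equation holds in general
only in the viscosity sense \cite{CIL}. Monotone schemes converge to such
solutions under general conditions \cite{BS}. A rate is harder to obtain,
because the solution is too rough to be inserted in a truncation error.

Semi-Lagrangian schemes \cite{CF,DJ} are monotone for every diffusion
matrix, but their branches may leave the domain within one time step.
Building on Milstein and Tretyakov \cite{MT}, Carlini, Picarelli, and
Silva \cite{CPS} stop each branch at the boundary and adjust the weights
to restore consistency. Xu and Yue \cite{XY} extend the construction to
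all symmetric positive cubatures of degree two. Assuming Lipschitz data,
a compatible boundary lifting, a strict barrier, and suitable meshes,
they prove in \cite[Theorem~5.9]{XY} that
\begin{equation}
\label{eq:XY}
\|(u-u_h)^+\|_\infty\le C(\dt^{1/4}+h\dt^{-1/2}),
\qquad
\|(u_h-u)^+\|_\infty\le C(\dt^{1/10}+h^{1/2}\dt^{-1/4})
\end{equation}
as \(\dt\to0\) and \(h^2/\dt\to0\).

There are two established routes to such estimates. Krylov
\cite{Kr00,Kr05} treats the equation and the scheme symmetrically: he
shakes the coefficients of each, solves the shaken problems, and
mollifies their solutions; see also Barles and Jakobsen \cite{BJ02}. This
needs regularity and continuous dependence for both the equation and the
scheme. Dong and Krylov \cite{DK} carry it out in domains for schemes
without interpolation. For interpolated semi-Lagrangian schemes in the
whole space, Debrabant and Jakobsen \cite{DJ} obtain a two-sided bound of
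order \(\dt^{1/4}+h/\dt\), and Picarelli and Reisinger \cite{PR} improve
one side for higher-order quadratures. The second route, due to Barles
and Jakobsen \cite{BJ07}, avoids regularity of the scheme by introducing
a switching system, at the cost of a lower rate on one side. Picarelli,
Reisinger, and Rotaetxe Arto \cite{PRR} develop it for bounded domains,
and the proof of \eqref{eq:XY} in \cite{XY} rests on their results.

The proof given here keeps Krylov's ideas of symmetry, shaking, and
mollification, but solves no shaken problem. We use instead the explicit
function
\[
w(t,x)=\max_{n,i}\Bigl\{u_h(t_n,x_i)
-2Le^{\lambda(T-t_n)}\sqrt{\eps^2+|t-t_n|+|x-x_i|^2}\Bigr\},
\]
which is Lipschitz by construction. A second-moment computation shows
that, unless the maximizing node is near the boundary, \(w\) satisfies
the one-step subsolution inequality with coefficients frozen at any
nearby point. A mollification of \(w\) is therefore an approximate
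subsolution of the scheme on any other fine mesh. This bounds
\(u_h-u_{h'}\) from above, and exchanging the meshes bounds it from
below. Refining the second mesh gives Theorem~\ref{thm:main}: under the
hypotheses of \cite{XY}, the first bound in \eqref{eq:XY} holds for both
signs. We need no extension of the data, no finite net of controls, and
no prior regularity or continuous dependence theorem.

Several ingredients are borrowed, although we prove each in the form
used. The consistency estimate for stopped rows is from \cite{CPS,XY}.
The lateral barriers are those of \cite{DK,PRR,XY}, and the quadratic
terminal barrier is as in \cite[Corollary~3.7]{Kr05}. The function \(w\)
is a variant of the sup-convolution \cite{LL}. Ishii \cite{Is} combines
sup-convolution with mollification for linear degenerate equations.
Caffarelli and Souganidis \cite{CS} and Turanova \cite{Tu} apply
sup-convolutions to mesh functions for uniformly elliptic and parabolic
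equations. The second-moment computation is the usual one for two Euler
steps driven by the same noise, as in
\cite[Propositions~3.3 and~4.1]{PR}. Comparing two step sizes is a
classical device \cite{CL}, and the limit is identified as in \cite{BS}.
What we believe to be new is the use of the weighted envelope \(w\) in
place of the shaken problems (Lemma~\ref{lem:envelope}), and the
resulting two-mesh estimate (Proposition~\ref{prop:two}).

Section~\ref{sec:prelim} states the problem and the mesh conditions, and
Section~\ref{sec:scheme} recalls the scheme. Its monotonicity and
consistency are checked in Section~\ref{sec:consistency}. The error bound
is proved in Section~\ref{sec:bounds}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

For a bounded domain \(O\subset\R^N\) and \(T>0\), put
\[
Q=[0,T)\times O,\qquad \Qb=[0,T]\times\overline O,\qquad
\Sigma=\Qb\setminus Q.
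\]
The letters \(y,z\) denote points of \(\R^{1+N}\). Lipschitz and H\"older
conditions always refer to the metric
\[
\varrho\bigl((t,x),(t',x')\bigr)=|x-x'|+|t-t'|^{1/2}.
\]
For \(0<\gamma\le1\), the norm \(\|\varphi\|_{2,\gamma}\) on
\(C^{2,\gamma}(\Qb)\) is the sum of the supremum norms and
\(\gamma\)-H\"older seminorms of \(\varphi\), \(\partial_t\varphi\),
\(D\varphi\), and \(D^2\varphi\). Here \(D\) acts in space. Matrices carry
the Frobenius norm.

Constants \(C\), including those implicit in \(O(\cdot)\), depend only on
the domain, \(T\), the cubature, and the data and constants in the
assumptions below. They never depend on the particular mesh, node, or
control, or on the smoothing scale \(\eps\).

\subsection{Problem setting and assumptions}

For a control \(a\in A\), let \(\sigma^a:\Qb\to\R^{N\times p}\),
\(\mu^a:\Qb\to\R^N\), and \(r^a,f^a:\Qb\to\R\). Set
\[
F_0^a[\varphi]=\partial_t\varphi
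+\tfrac12\tr\bigl(\sigma^a(\sigma^a)^\top D^2\varphi\bigr)
+\mu^a\cdot D\varphi-r^a\varphi,
\qquad F^a[\varphi]=F_0^a[\varphi]+f^a.
\]
Given \(\Psi:\overline O\to\R\) and
\(u_\partial:[0,T]\times\partial O\to\R\), define \(g\) on \(\Sigma\) by
\(g(T,\cdot)=\Psi\) and by \(g=u_\partial\) for \(t<T\). The problem is
\begin{equation}
\label{eq:HJB}
\inf_{a\in A}F^a[u]=0\quad\text{in }Q,\qquad u=g\quad\text{on }\Sigma.
\end{equation}

\begin{assumption}[Data]
\label{ass:data}
The functions \(\Psi,u_\partial,\sigma^a,\mu^a,r^a,f^a\) are bounded by
\(K\) and are \(K\)-Lipschitz, with \(K\) independent of \(a\). The set
\(A\) is a nonempty compact metric space, the coefficients are continuous
in \(a\), and \(r^a\ge0\).
\end{assumption}

The sign of \(r^a\) is a normalization. As in \cite[Remark~2.2]{XY}, it
is arranged by multiplying \(u\) by an exponential in time before the
scheme is applied.

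\subsection{Dirichlet viscosity solutions}

\begin{definition}[Strong Dirichlet viscosity solution]
A function \(u\in C(\Qb)\) is a solution of \eqref{eq:HJB} if \(u=g\) on
\(\Sigma\) and the following holds. Whenever \(\varphi\in C^{1,2}\) and
\(u-\varphi\) has a local maximum (minimum) equal to zero at \(z\in Q\),
one has \(\inf_aF^a[\varphi](z)\ge0\) (respectively \(\le0\)).
\end{definition}

As usual, it suffices to test smooth \(\varphi\) and strict global
extrema over \(\Qb\). The following classical fact is the only result on
\eqref{eq:HJB} that we quote. After time reversal it is the scalar case
of \cite[Theorem~3.3]{PRR}; compare \cite[Theorem~8.2]{CIL}.

\begin{theorem}[Uniqueness]
\label{thm:unique}
Under Assumption~\ref{ass:data}, problem \eqref{eq:HJB} has at most one
solution.
\end{theorem}

\subsection{Spatial discretization and interpolation}

Take a conforming simplicial triangulation of a polyhedral set \(O_h\),
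with maximal diameter \(h\), vertices \(x_i\), and piecewise linear nodal
basis \(\psi_i\). Given a map \(p_h:\overline O\to\overline{O_h}\), the
interpolant of nodal values \(v\) is
\[
I_h[v](x)=\sum_i\psi_i(p_h(x))\,v(x_i).
\]

\begin{assumption}[Meshes]
\label{ass:mesh}
With constants \(C_p,C_{\rm patch}\) independent of the mesh:
\begin{enumerate}[label=\textup{(M\arabic*)}]
\item all vertices lie in \(\overline O\), and \(|p_h(x)-x|\le C_ph^2\)
on \(\overline O\);
\item if the scheme interpolates at \(x\in O\) and \(\psi_i(p_h(x))>0\),
then \(|x_i-x|\le C_{\rm patch}h\) and \([x,x_i)\subset O\).
\end{enumerate}
\end{assumption}

These conditions are contained in (G1) and (G4) of \cite{XY}. As in the
Markov chain method \cite{KD}, we read interpolation at such a point
\(x\) as a random jump \(e\), equal to \(x_i-x\) with probability
\(\psi_i(p_h(x))\). Since \(\E e=p_h(x)-x\),
\begin{equation}
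\label{eq:jump}
I_h[v](x)=\E\,v(x+e),\qquad |e|\le Ch,\qquad |\E e|\le Ch^2.
\end{equation}
For \(\varphi\in C^2(\overline O)\), Taylor's formula on the segments in
(M2) then gives
\begin{equation}
\label{eq:interp}
|I_h[\varphi](x)-\varphi(x)|
\le Ch^2\bigl(\|D\varphi\|_\infty+\|D^2\varphi\|_\infty\bigr).
\end{equation}

Let \(T/\dt\) be an integer, put \(t_n=n\dt\), and let \(\Grid\) be the
finite set of nodes \((t_n,x_i)\in\Qb\). A \emph{mesh} means a spatial
discretization together with a time step. We measure its size by
\begin{equation}
\label{eq:epsh}
\eps_h=\max\{\dt^{1/4},h\dt^{-1/2}\},
\qquad\text{so that}\qquad
\dt\le\eps_h^4,\quad h^2\le\eps_h^2\dt.
\end{equation}
We always assume \(\eps_h\le1\).

\section{The stopped cubature scheme}
\label{sec:scheme}

This section restates the scheme of \cite[Section~3]{XY}.

\subsection{Branches and weights}

Fix vectors \(\eta_1,\dots,\eta_M\in\R^p\setminus\{0\}\) and masses
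\(\rho_j>0\) such that
\begin{equation}
\label{eq:cubature}
\sum_j\rho_j=1,\qquad \sum_j\rho_j\eta_j\eta_j^\top=I_p.
\end{equation}
Let \(z=(t_n,x_i)\in\Grid\cap Q\) and \(a\in A\), and write
\(\sigma,\mu,r,f\) for the coefficients at \((z,a)\). The two branches of
pair \(j\) are the two halves of the curve
\[
X_j(s)=x_i+s\sigma\eta_j+s^2\mu,\qquad |s|\le\sqrt\dt.
\]
Branch \((j,\pm)\) is \emph{stopped} if \(X_j(\pm s)\notin O\) for some
\(s\in(0,\sqrt\dt]\), and then \(s_j^\pm\) is the least such \(s\).
Otherwise \(s_j^\pm=\sqrt\dt\). The effective time and the weights are
\[
\tau=\Bigl(\sum_j\frac{\rho_j}{s_j^+s_j^-}\Bigr)^{-1},
\qquad
\omega_j^\pm=\frac{\tau\rho_j}{s_j^\pm(s_j^++s_j^-)}.
\]
They are positive, and direct substitution gives
\begin{equation}
\label{eq:moments}
\sum_{j,\pm}\omega_j^\pm=1,\qquad
\omega_j^+s_j^+=\omega_j^-s_j^-,\qquad
\omega_j^+(s_j^+)^2+\omega_j^-(s_j^-)^2=\tau\rho_j.
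\end{equation}

\subsection{The HJB update}

For a function \(v\) on \(\Grid\cup\Sigma\), define the row
\[
S^a[v](z)=\sum_{j,\pm}\omega_j^\pm
\left(\frac{v_j^\pm}{1+r(s_j^\pm)^2}+f(s_j^\pm)^2\right),
\qquad
v_j^\pm=
\begin{cases}
v\bigl(t_n+(s_j^\pm)^2,X_j(\pm s_j^\pm)\bigr)&\text{if stopped},\\
I_h[v(t_{n+1},\cdot)]\bigl(X_j(\pm\sqrt\dt)\bigr)&\text{otherwise}.
\end{cases}
\]
The numerical solution is determined backward in time by
\begin{equation}
\label{eq:scheme}
u_h=g\quad\text{on }\Sigma,\qquad
u_h=\inf_{a\in A}S^a[u_h]\quad\text{on }\Grid\cap Q.
\end{equation}

\subsection{Free nodes}

Let \(B=\sup_{a,j}\sup_{\Qb}(|\mu^a|+|\sigma^a\eta_j|)\). We call a node
\((t_n,x_i)\) \emph{free} if \(t_n<T\) and
\(\dist(x_i,\partial O)>B\sqrt\dt\). Every other node is within distance
\(B\eps_h\) of \(\Sigma\).

Let \(\eta\) be a random vector taking each value \(\pm\eta_j\) with
probability \(\rho_j/2\), so that \(\E\eta=0\). For \(y\in\Qb\) and
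\(d>0\), put
\[
\xi^a_{y,d}=\bigl(d,\ d\mu^a(y)+\sqrt d\,\sigma^a(y)\eta\bigr)
\in\R^{1+N}.
\]
At a free node \(y\), no branch is stopped for any control, so
\(\tau=\dt\) and \(\omega_j^\pm=\rho_j/2\). Hence
\begin{equation}
\label{eq:free}
S^a[v](y)=\frac{\E\,v(Y)}{1+r^a(y)\dt}+f^a(y)\dt,
\qquad Y=y+\xi^a_{y,\dt}+(0,e).
\end{equation}
Here \(Y\) is a random node of the next time layer. The jump \(e\) obeys
the bounds in \eqref{eq:jump} conditionally on \(\eta\), and therefore
also unconditionally.

\section{Monotonicity and consistency}
\label{sec:consistency}

\begin{proposition}[Discrete comparison]
\label{prop:comparison}
Let \(v,\tilde v\) be bounded functions on \(\Grid\cup\Sigma\) with
\(v\le\inf_aS^a[v]\) and \(\tilde v\ge\inf_aS^a[\tilde v]\) on
\(\Grid\cap Q\). If \(v\le\tilde v\) on \(\Sigma\), then
\(v\le\tilde v\) on \(\Grid\).
\end{proposition}

\begin{proof}
Each row is a nondecreasing function of the values on \(\Sigma\) and on
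the next layer. Use backward induction.
\end{proof}

\begin{proposition}[Consistency of all rows]
\label{prop:consistency}
For \(\varphi\in C^{2,\gamma}(\Qb)\), \(z\in\Grid\cap Q\), and
\(a\in A\),
\[
\bigl|S^a[\varphi](z)-\varphi(z)-\tau F^a[\varphi](z)\bigr|
\le C\tau\eps_h^{2\gamma}\|\varphi\|_{2,\gamma}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:moments}, the source contributes exactly \(\tau f\) to the
row. We may thus assume \(f=0\) and \(\|\varphi\|_{2,\gamma}=1\). For
\(-s_j^-<s<s_j^+\), the point \(X_j(s)\) lies in \(O\), and
\[
\frac{d^2}{ds^2}\varphi(t_n,X_j(s))
=X_j'(s)^\top D^2\varphi(t_n,X_j(s))X_j'(s)
+2\mu\cdot D\varphi(t_n,X_j(s))
\]
differs from its value at \(s=0\) by \(O(|s|^\gamma)\). Also
\[
\varphi(t_n+s^2,X_j(s))-\varphi(t_n,X_j(s))
=s^2\partial_t\varphi(z)+O(|s|^{2+\gamma}).
\]
Taylor's formula in \(s\) and \((1+rs^2)^{-1}=1-rs^2+O(s^4)\) give
\[
\frac{\varphi(t_n+s^2,X_j(s))}{1+rs^2}
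=\varphi(z)+s\,\sigma\eta_j\cdot D\varphi(z)+s^2F_j+O(|s|^{2+\gamma}),
\]
where
\(F_j=\bigl(\partial_t\varphi
+\frac12(\sigma\eta_j)^\top D^2\varphi\,\sigma\eta_j
+\mu\cdot D\varphi-r\varphi\bigr)(z)\).
By continuity this holds also at \(s=\pm s_j^\pm\), and the remainder is
\(O(s^2\eps_h^{2\gamma})\). On an interpolated branch \(s^2=\dt\), so the
additional error \(O(h^2)\) from \eqref{eq:interp} is also
\(O(s^2\eps_h^{2\gamma})\).

Now sum with the weights \(\omega_j^\pm\). By \eqref{eq:moments}, the
terms linear in \(s\) cancel and the remainders add up to
\(O(\tau\eps_h^{2\gamma})\). The quadratic terms give
\(\tau\sum_j\rho_jF_j\), which equals \(\tau F^a[\varphi](z)\) by
\eqref{eq:cubature}.
\end{proof}

\section{Quantitative error bounds}
\label{sec:bounds}

Throughout this section we impose Assumptions~\ref{ass:data}
and~\ref{ass:mesh} and the following boundary hypothesis, which is
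\cite[Assumption~5.1]{XY}.

\begin{assumption}[Lifting and barrier]
\label{ass:barrier}
There are \(\gamma\in(0,1]\), functions
\(G,\zeta\in C^{2,\gamma}(\Qb)\), and constants
\(\beta,C_{\rm comp}>0\) such that:
\begin{enumerate}[label=\textup{(Q\arabic*)}]
\item \(G=u_\partial\) and \(\zeta=0\) on \([0,T]\times\partial O\),
while \(\zeta>0\) in \(Q\);
\item \(F_0^a[\zeta]\le-\beta\) in \(Q\) for every \(a\in A\);
\item \(|\Psi-G(T,\cdot)|\le C_{\rm comp}\,\zeta(T,\cdot)\) on
\(\overline O\).
\end{enumerate}
\end{assumption}

By (Q1) and (Q3), \(u_\partial(T,\cdot)=\Psi\) on \(\partial O\).
Comparing a lateral point \((t,x)\) with a terminal point through the
corner \((T,x)\), we see that \(g\) is \(K\)-Lipschitz on all of
\(\Sigma\).

\subsection{Stopped barriers}

\begin{lemma}[Boundary estimate]
\label{lem:boundary}
There are \(\eps_0\in(0,1]\) and \(L\ge1\) such that, on every mesh with
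\(\eps_h\le\eps_0\),
\begin{equation}
\label{eq:boundary}
|u_h(z)-g(z_0)|\le L\varrho(z,z_0),\qquad z\in\Grid,\quad z_0\in\Sigma.
\end{equation}
In particular, \(|u_h|\le C\).
\end{lemma}

\begin{proof}
Let \(\varphi,b\) have \(C^{2,\gamma}\) norms at most \(R\), and suppose
that \(F_0^a[b]\le-\beta\) in \(Q\) for all \(a\). For \(c>0\) and
\(\varphi_\pm=\varphi\pm cb\), Proposition~\ref{prop:consistency} gives
\[
\pm\frac{S^a[\varphi_\pm]-\varphi_\pm}{\tau}
\le C(1+R)-c\beta+C\eps_h^{2\gamma}R(1+c)\qquad\text{on }\Grid\cap Q.
\]
Choose \(\eps_0\) with \(C\eps_0^{2\gamma}R\le\beta/2\). The right side
is then nonpositive for \(c\ge c_0:=1+2C(1+R)/\beta\). For such \(c\),
Proposition~\ref{prop:comparison} shows that
\begin{equation}
\label{eq:sandwich}
|g-\varphi|\le cb\ \text{ on }\Sigma
\quad\Longrightarrow\quad
|u_h-\varphi|\le cb\ \text{ on }\Grid.
\end{equation}
We apply this twice, with \(R\) depending only on the data. Since
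\eqref{eq:boundary} is clear for \(z\in\Sigma\), fix
\(z=(t,x)\in\Grid\cap Q\).

\smallskip
\noindent\emph{Lateral boundary.}
Take \(\varphi=G\), \(b=\zeta\), and \(c=\max\{c_0,C_{\rm comp}\}\). Let
\(x_*\) be a point of \(\partial O\) nearest to \(x\). Since
\([x,x_*)\subset O\) and \(\zeta(t,x_*)=0\),
\[
|u_h(z)-g(t,x_*)|\le|G(z)-G(t,x_*)|+c\zeta(z)\le C|x-x_*|.
\]

\smallskip
\noindent\emph{Terminal time.}
Put \(\delta=\sqrt{T-t}\). Take the constant function
\(\varphi=\Psi(x)\) and
\[
b(t',x')=\delta^2+|x'-x|^2+\kappa(T-t'),\qquad
\kappa=1+\beta+K^2+2K\operatorname{diam}O.
\]
Then \(F_0^a[b]\le-\beta\), and \(\|b\|_{2,\gamma}\) is bounded
independently of \(z\). On \(\Sigma\),
\[
|g(t',x')-\Psi(x)|\le K\bigl(|x'-x|+\sqrt{T-t'}\bigr)
\le\frac K\delta\,b(t',x').
\]
So \eqref{eq:sandwich} applies with \(c=\max\{K,c_0\sqrt T\}/\delta\) and
gives \(|u_h(z)-g(T,x)|\le c(1+\kappa)\delta^2\le C\delta\).

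\smallskip
One of the points \((t,x_*)\), \((T,x)\) is a point \(z_*\) of \(\Sigma\)
nearest to \(z\). For any \(z_0\in\Sigma\), therefore,
\[
|u_h(z)-g(z_0)|\le C\varrho(z,z_*)+K\varrho(z_*,z_0)
\le(C+2K)\varrho(z,z_0).\qedhere
\]
\end{proof}

Stopped rows play no further part in the proof.

\subsection{High-order consistency of the frozen step}

For \(\bar z\in\Qb\), \(a\in A\), \(d>0\), and a function \(v\) on
\(\R^{1+N}\), define
\[
\Step^a_{\bar z,d}[v](z)
=\frac{\E\,v(z+\xi^a_{\bar z,d})}{1+r^a(\bar z)d}+f^a(\bar z)d,
\qquad z\in\R^{1+N}.
\]
The coefficients are frozen at \(\bar z\). Thus this affine operator
commutes with translations, and hence with mollification.

\begin{lemma}[Consistency at the smoothing scale]
\label{lem:high}
Let \(0<\eps\le1\), and let \(\phi\in C^\infty(\R^{1+N})\) satisfy
\begin{equation}
\label{eq:derivatives}
\sup_{\Qb}|\phi|\le C,\qquad
\|\partial_t^kD^\alpha\phi\|_\infty\le C\eps^{1-2k-|\alpha|}
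\quad(1\le k+|\alpha|\le4).
\end{equation}
Then, for \(\bar z\in\Qb\), \(a\in A\), and \(0<d\le\eps^4\),
\[
\bigl|\Step^a_{\bar z,d}[\phi](\bar z)-\phi(\bar z)
-dF^a[\phi](\bar z)\bigr|\le C\eps d.
\]
\end{lemma}

\begin{proof}
With the coefficients taken at \((\bar z,a)\), put
\[
k_j(s)=\phi\bigl(\bar z+(s^2,s\sigma\eta_j+s^2\mu)\bigr),\qquad
\Phi(t,x)=\eps^{-1}\phi\bigl(\bar z+(\eps^2t,\eps x)\bigr).
\]
All derivatives of \(\Phi\) of orders one to four are bounded by \(C\),
and \(k_j(\eps s)=\eps\Phi(s^2,s\sigma\eta_j+\eps s^2\mu)\). The chain
rule gives \(|k_j^{(4)}|\le C\eps^{-3}\) on \([-\eps,\eps]\). As
\(\sqrt d\le\eps\),
\[
\E\,\phi(\bar z+\xi^a_{\bar z,d})
=\sum_j\rho_j\frac{k_j(\sqrt d)+k_j(-\sqrt d)}2
=\phi(\bar z)+\frac d2\sum_j\rho_jk_j''(0)+O(d^2\eps^{-3}).
\]
By \eqref{eq:cubature},
\(\frac12\sum_j\rho_jk_j''(0)=F_0^a[\phi](\bar z)+r\phi(\bar z)\), and
this is \(O(\eps^{-1})\). Multiplying by \((1+rd)^{-1}=1-rd+O(d^2)\) and
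adding \(fd\), we obtain
\(\phi(\bar z)+dF^a[\phi](\bar z)+O(d^2\eps^{-3})\). Finally,
\(d^2\eps^{-3}\le\eps d\).
\end{proof}

\subsection{The envelope of a numerical solution}

Let \(\eps_h\le\eps\le\eps_0\), and put
\(P(t,x)=(\eps^2+|t|+|x|^2)^{1/2}\). This is the Euclidean length of
\((\eps,|t|^{1/2},x)\). Hence \(P\) is \(1\)-Lipschitz and
\begin{equation}
\label{eq:P}
P(z-y)\le\eps+\varrho(z,y)\le2P(z-y).
\end{equation}
With \(L\) from Lemma~\ref{lem:boundary} and a parameter \(\lambda>0\),
define
\begin{equation}
\label{eq:w}
w(z)=\max_{y=(t_n,x_i)\in\Grid}\bigl\{u_h(y)-\Lambda_nP(z-y)\bigr\},
\qquad\Lambda_n=2Le^{\lambda(T-t_n)},\qquad z\in\R^{1+N}.
\end{equation}

\begin{lemma}[The envelope is a subsolution of nearby frozen steps]
\label{lem:envelope}
There is \(\lambda>0\), independent of the mesh and of \(\eps\), with the
following property. If \(\bar z\in\Qb\), \(\varrho(z,\bar z)\le\eps\),
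and the maximum in \eqref{eq:w} is attained at a free node, then
\[
w(z)\le\Step^a_{\bar z,\dt}[w](z)\qquad\text{for all }a\in A.
\]
\end{lemma}

\begin{proof}
No constant in this proof depends on \(\lambda\). Let \(y=(t_n,x_i)\) be
the free maximizer, and write \(z=(t,x)\), \(d=\dt\), and \(P_0=P(z-y)\).
By \eqref{eq:P}, \(\varrho(\bar z,y)\le2P_0\). So each coefficient
changes by at most \(2KP_0\) between \(y\) and \(\bar z\).

Let \(Y\) be the random node in \eqref{eq:free}, and let
\(Z=z+\xi^a_{\bar z,d}\) be formed with the same \(\eta\). Both points
advance by \(d\) in time, so \(Z-Y=z-y+(0,V)\), where
\[
V=d\bigl(\mu^a(\bar z)-\mu^a(y)\bigr)
+\sqrt d\,\bigl(\sigma^a(\bar z)-\sigma^a(y)\bigr)\eta-e.
\]
We have \(\E\eta=0\), \(h^2\le\eps^2d\), and \(\eps\le\min\{1,P_0\}\).
Thus \eqref{eq:jump} gives
\[
|\E V|\le CdP_0+Ch^2\le CdP_0,\qquad
|V|^2\le CdP_0^2+Ch^2\le CdP_0^2.
\]
Since \(|x-x_i|\le P_0\), it follows that
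\[
\E\bigl[P(Z-Y)^2\bigr]=P_0^2+2(x-x_i)\cdot\E V+\E|V|^2\le(1+C_1d)P_0^2.
\]
By the Cauchy--Schwarz inequality, \(\E\,P(Z-Y)\le(1+C_1d)P_0\).

The node \(Y\) competes in the maximum defining \(w(Z)\), so
\(w(Z)\ge u_h(Y)-\Lambda_{n+1}P(Z-Y)\). Therefore
\begin{align*}
\Step^a_{\bar z,d}[w](z)
&\ge\frac{\E\,u_h(Y)}{1+r^a(\bar z)d}+f^a(\bar z)d
-\Lambda_{n+1}(1+C_1d)P_0\\
&\ge S^a[u_h](y)-C_2dP_0-\Lambda_{n+1}(1+C_1d)P_0\\
&\ge u_h(y)-\Lambda_{n+1}\bigl(1+(C_1+C_2)d\bigr)P_0.
\end{align*}
The first line uses \(r^a\ge0\). The second moves \(r^a\) and \(f^a\)
from \(\bar z\) to \(y\), using \(|u_h|\le C\). The third uses
\eqref{eq:scheme} and \(\Lambda_{n+1}\ge1\). With \(\lambda=C_1+C_2\),
the last line is at least \(u_h(y)-\Lambda_nP_0=w(z)\).
\end{proof}

We fix this \(\lambda\). Then \(w\) is Lipschitz with constant
\(\Lambda_0\le C\), and \(|w|\le C\) on \(\Qb\).

\subsection{Comparison of two meshes and the global estimate}

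Primes denote objects belonging to a second mesh. The two meshes need not
be related in any way.

\begin{proposition}[Two-mesh estimate]
\label{prop:two}
If \(\eps:=\max\{\eps_h,\eps_{h'}\}\le\eps_0\), then
\begin{equation}
\label{eq:two}
|u_h(y)-u_{h'}(z)|\le C\bigl(\varrho(y,z)+\eps\bigr),
\qquad y\in\Grid,\quad z\in\Grid'.
\end{equation}
\end{proposition}

\begin{proof}
Fix a smooth \(\theta\ge0\) of integral one, supported in
\(\{\varrho(\cdot,0)\le1\}\). Let \(w\) be the envelope \eqref{eq:w} of
\(u_h\), and put
\[
\phi=w*\theta_\eps,\qquad
\theta_\eps(t,x)=\eps^{-N-2}\theta(t/\eps^2,x/\eps).
\]
On a ball of radius \(\eps\), \(w\) differs from its central value by at
most \(\Lambda_0\eps\). Hence \(|\phi-w|\le\Lambda_0\eps\). Each
derivative \(\partial_t^kD^\alpha\theta_\eps\) of positive order has
integral zero and \(L^1\) norm \(O(\eps^{-2k-|\alpha|})\), so \(\phi\)
also satisfies \eqref{eq:derivatives}.

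Let \(m_n\) be the maximum of \((\phi-u_{h'})^+\) over the \(n\)th layer
of \(\Grid'\). We show that \(m_n\le C\eps\). Fix a node \(\bar z\) of
that layer, and let \(\mathcal B=\{z:\varrho(z,\bar z)\le\eps\}\). For
each \(z\in\mathcal B\), choose a maximizer \(y(z)\in\Grid\) in
\eqref{eq:w}.

\smallskip
\noindent\emph{Case 1: \(\bar z\), or some \(y(z)\), is not free in its
mesh.}
Then there are \(z\in\mathcal B\) and \(z_0\in\Sigma\) such that \(z_0\)
is within distance \(B\eps\) of \(\bar z\) or of \(y=y(z)\). By
\eqref{eq:boundary} on both meshes and by \eqref{eq:P},
\[
u_h(y)-u_{h'}(\bar z)
\le L\varrho(y,z_0)+L\varrho(\bar z,z_0)
\le L\varrho(y,\bar z)+2LB\eps
\le2LP(z-y)+2LB\eps.
\]
All the weights in \eqref{eq:w} are at least \(2L\), so
\(w(z)\le u_{h'}(\bar z)+2LB\eps\). Since
\(\phi(\bar z)\le w(z)+2\Lambda_0\eps\),
\begin{equation}
\label{eq:case1}
\phi(\bar z)-u_{h'}(\bar z)\le C_3\eps.
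\end{equation}

\smallskip
\noindent\emph{Case 2: \(\bar z\) and all the \(y(z)\) are free.}
Fix \(a\in A\). Lemma~\ref{lem:envelope} gives
\(w\le\Step^a_{\bar z,\dt}[w]\) on \(\mathcal B\). Integration against
\(\theta_\eps(\bar z-z)\,dz\) yields
\[
\phi(\bar z)\le\Step^a_{\bar z,\dt}[\phi](\bar z).
\]
Lemma~\ref{lem:high} with \(d=\dt\) now shows that
\(F^a[\phi](\bar z)\ge-C\eps\). The same lemma with \(d=\dt'\) then gives
\[
\phi(\bar z)\le\Step^a_{\bar z,\dt'}[\phi](\bar z)+C\eps\dt'
\le(S')^a[\phi](\bar z)+C_4\eps\dt'.
\]
In the last step the two operators differ only by interpolation, whose
error is at most \(C(h')^2\eps^{-1}\le C\eps\dt'\) by \eqref{eq:interp}.
By \eqref{eq:free},
\((S')^a[\phi](\bar z)\le(S')^a[u_{h'}](\bar z)+m_{n+1}\). Taking the
infimum over \(a\), we get
\begin{equation}
\label{eq:case2}
\phi(\bar z)-u_{h'}(\bar z)\le m_{n+1}+C_4\eps\dt'.
\end{equation}

\smallskip
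All terminal nodes fall under Case~1. Backward induction with
\eqref{eq:case1} and \eqref{eq:case2} gives
\(m_n\le C_3\eps+C_4\eps(T-t_n')\le C\eps\). For \(y\in\Grid\) and
\(z\in\Grid'\), we conclude from \eqref{eq:w} and \eqref{eq:P} that
\[
u_h(y)\le w(z)+\Lambda_0P(z-y)
\le\phi(z)+\Lambda_0\bigl(2\eps+\varrho(y,z)\bigr)
\le u_{h'}(z)+C\bigl(\varrho(y,z)+\eps\bigr).
\]
Exchanging the two meshes proves \eqref{eq:two}.
\end{proof}

\begin{theorem}[Error bound for the stopped scheme]
\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:barrier} hold, and fix a
cubature satisfying \eqref{eq:cubature}. Consider a family of meshes
satisfying Assumption~\ref{ass:mesh}, with \(\dt\to0\) and
\(h^2/\dt\to0\). Then \eqref{eq:HJB} has a unique solution \(u\), and on
all sufficiently fine meshes the solution of \eqref{eq:scheme} satisfies
\begin{equation}
\label{eq:main}
\|u-u_h\|_{\ell^\infty(\Grid)}
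\le C\left(\dt^{1/4}+\frac h{\sqrt\dt}\right),
\end{equation}
with \(C\) independent of \(h\) and \(\dt\). In particular, both bounds
in \eqref{eq:XY} hold. The error is \(O(h^{2/7})\) if
\(\dt\asymp h^{10/7}\), and \(O(h^{1/3})\) if \(\dt\asymp h^{4/3}\).
\end{theorem}

\begin{proof}
\noindent\emph{The limit.}
Take a sequence of meshes from the family with sizes \eqref{eq:epsh}
tending to zero. Denote their grids, time steps, rows, and solutions by
\(\Grid_k\), \(\dt_k\), \(S_k^a\), and \(u_k\). By (M1), each
\(z\in\Qb\) is a limit of nodes \(z_k\in\Grid_k\). By \eqref{eq:two}, the
sequence \(u_k(z_k)\) is Cauchy, and its limit \(u(z)\) does not depend
on the choice of \(z_k\). Passing to the limit in \eqref{eq:two} shows
that \(u\) is Lipschitz and that
\begin{equation}
\label{eq:limit}
|u_h-u|\le C\eps_h\quad\text{on }\Grid
\end{equation}
for every mesh with \(\eps_h\le\eps_0\). By \eqref{eq:boundary}, \(u=g\)
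on \(\Sigma\).

\smallskip
\noindent\emph{The equation.}
Let \(\varphi\) be smooth, and let \(u-\varphi\) have a strict global
maximum equal to zero at \(z\in Q\). Let \(c_k\) be the maximum of
\(u_k-\varphi\) on \(\Grid_k\), attained at \(z_k\). By \eqref{eq:limit}
and the density of the nodes, \(c_k\to0\) and \(z_k\to z\). Hence \(z_k\)
is free for large \(k\). We have \(u_k\le\varphi+c_k\) on \(\Grid_k\),
with equality at \(z_k\). By \eqref{eq:free} and
Proposition~\ref{prop:consistency},
\[
0=\frac{\inf_aS_k^a[u_k](z_k)-u_k(z_k)}{\dt_k}
\le\frac{\inf_aS_k^a[\varphi+c_k](z_k)-\varphi(z_k)-c_k}{\dt_k}
\longrightarrow\inf_aF^a[\varphi](z).
\]
At a strict minimum the same argument gives the reverse inequality. Thus
\(u\) solves \eqref{eq:HJB}, and it is the only solution by
Theorem~\ref{thm:unique}. Now \eqref{eq:limit} gives \eqref{eq:main}.

\smallskip
\noindent\emph{The rates.}
Since \(\eps_h\le1\), we have \(\dt^{1/4}\le\dt^{1/10}\) and
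\(h\dt^{-1/2}\le h^{1/2}\dt^{-1/4}\). So \eqref{eq:main} implies
\eqref{eq:XY}. For \(\dt\asymp h^{10/7}\), the two terms in
\eqref{eq:main} have orders \(h^{5/14}\) and \(h^{2/7}\). For
\(\dt\asymp h^{4/3}\), both have order \(h^{1/3}\).
\end{proof}

\section{Conclusions}

Under the coefficient, barrier, and mesh hypotheses of \cite{XY}, the
error of the stopped scheme is \(O(\dt^{1/4}+h\dt^{-1/2})\) from both
sides. Stopping enters only through the boundary estimate
\eqref{eq:boundary}. In the interior, the growth of the weight in
\eqref{eq:w} absorbs both the variation of the coefficients and the
interpolation jump. One argument covers both signs of the error because
the two functions being compared are both numerical solutions. The
smaller exponents in the second bound of \eqref{eq:XY} are therefore a
cost of the switching approximation and not a property of the scheme. We
do not claim that \eqref{eq:main} is optimal.

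\end{document}
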